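# The parallel inertial proximal algorithm with gradient mappings: uniform rates for two mappings, counterexamples for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Anh, Gibali and Truong computes a relaxed step for each of $n$ mappings and keeps the longest. We study it for $S_i=Id-\nabla f_i$, where the $f_i$ are convex, have $L$-Lipschitz gradients and share a minimizer, and the relaxation parameters lie in a compact subinterval of $(0,2/L)$. For $n=2$ we prove a dimension-free last-iterate residual rate, without any error bound. When the inertial and steepest-descent terms are absent, the objective gaps of both functions are summable, and the iterates converge strongly if both functions are even. Three quadratic functions can violate each conclusion. The counterexample to the last-iterate rate and to strong convergence uses relaxation $1/L$ and a particular resolution of ties.

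## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $Id$ is its identity and $I=\{1,\dots,n\}$. Our starting point is a problem of Yamada [15].

**Problem 1.** Given $F,S_i:\mathbb H\to\mathbb H$, find $x^*\in\Omega:=\bigcap_{i\in I}Fix(S_i)$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$.

Anh, Gibali and Truong [1] solve it by an inertial method that selects the farthest of $n$ candidates. They prove strong convergence, without a rate, for strongly monotone Lipschitz $F$. For image recovery they also propose $F=0$, which their theorem does not cover. We ask when a rate can be added and when $F=0$ is allowed, for the following constraints.

**Problem 2.** Given convex $f_i:\mathbb H\to\mathbb R$ with $L$-Lipschitz gradients, find a common minimizer, that is, a common fixed point of the mappings $S_i=Id-\nabla f_i$.

This includes three familiar cases.

1. *Proximal mappings.* Here $f_i$ is a Moreau envelope and $L=1$.
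2. *Convex feasibility.* Here $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ and $S_i$ is a projection.
3. *Consistent linear equations.* Here $f_i(x)=\frac12\|\mathbb B_ix-y_i\|^2$ and $S_i$ is a Landweber step.

For one nonexpansive mapping, residual rates for anchored iterations are known [12]. Rates for projection-type schemes under Hölder error bounds are given in [2]. Last-iterate rates for cyclic and random selection appear in [7] and [8].

For farthest selection, the closest results concern projections. Borodin and Kopecká [4, 5], building on Jones [10], obtain strong convergence for subspaces and symmetric convex sets. The last-iterate analysis of Polyak's step by Zamani and Glineur [16] also applies to remotest projections. These results rely on the fact that the longest step belongs to the largest $f_i$. In Problem 2 this is false, and a function with a large value may be neglected for a long time.

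The paper has two aims. *First*, we show that such neglect is harmless when $n=2$. For equal relaxations in continuous time this is easy, because $f_1+f_2$ decreases along the longer negative gradient. That argument fails for finite steps and for unequal relaxations. We replace it by a monotonicity principle at the times when one mapping has dominated the recent past (Lemma 3.7). To our knowledge this principle and its consequences are new. *Second*, we show by examples that the conclusions fail for $n=3$. In particular, the worst-case order of the best objective gap after $N$ steps changes from $N^{-1}$ to $N^{-1/2}$.

Section 2 collects the tools, Section 3 proves the positive results, and Section 4 gives the examples.

## 2. Preliminaries

**Definition 2.1.** Let $0<\underline\gamma\le\bar\gamma<2/L$ and $0<\theta\le1$. A sequence $\{x_j\}_{j\ge0}$ is *greedy* if
$$x_{j+1}=x_j-\gamma_j\nabla f_{i_j}(x_j),\qquad \gamma_j\in[\underline\gamma,\bar\gamma],\qquad \|\nabla f_{i_j}(x_j)\|\ge\theta r_j,$$
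where $r_j:=\max_i\|\nabla f_i(x_j)\|$.

The tolerance $\theta$ plays the role of Temlyakov's weakness parameter [14].

**Lemma 2.2** (see [3, Theorem 18.15]). *Let $f$ be convex with $L$-Lipschitz gradient $g$, and let $0<\gamma<2/L$. Then $T_\gamma=Id-\gamma g$ is nonexpansive, so $\|g(T_\gamma x)\|\le\|g(x)\|$. Moreover,*
$$f(T_\gamma x)\le f(x)-\gamma(1-\gamma L/2)\|g(x)\|^2,$$
$$f(y)\ge f(x)+\langle g(x),y-x\rangle+\tfrac1{2L}\|g(x)-g(y)\|^2 .$$

The following correction of $f$ lets us treat the whole range of relaxations.

**Lemma 2.3.** *Let $f,g$ be as above, with $1\le L<2$, and let $0<\underline\gamma\le1$. There are $v:\mathbb H\to\mathbb R$, $\Lambda:\mathbb H\to\mathbb H$ and constants $c,C>0$ depending only on $L,\underline\gamma$ such that, for all $x,y$ and $\gamma\in[\underline\gamma,1]$:*

(i) $\inf f\le v(x)\le f(x)$ *and* $\|\Lambda y-y\|\le C\|g(y)\|$;

(ii) $f(y)-v(x)\le C\|g(y)\|\,(\|x-y\|+\|g(y)\|)$;

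(iii) $v(T_\gamma x)\le v(x)-c\|g(x)\|^2$;

(iv) $\frac12\|T_\gamma x-\Lambda y\|^2+c\|g(x)\|^2\le\frac12\|x-\Lambda y\|^2+\gamma(v(y)-v(x))$.

*Proof.* Put $\psi=f-\frac1{2L}\|g\|^2$, $\hat y=y-g(y)/L$ and $c_0=1/L-1/2$. The last inequality of Lemma 2.2 says that
$$\langle g(x),x-\hat y\rangle\ge\psi(x)-\psi(y)+\|g(x)\|^2/L.$$
Hence
$$\tfrac12\|T_\gamma x-\hat y\|^2\le\tfrac12\|x-\hat y\|^2+\gamma\big(\psi(y)-\psi(x)-c_0\|g(x)\|^2\big).\tag{2.1}$$

Consider an orbit $y_0=x$, $y_{s+1}=T_{\gamma_s}y_s$ of length $q$, with $\gamma_s\in[\underline\gamma,1]$. Summing (2.1) with reference point $\hat x$ gives
$$\sum_{s<q}\gamma_s(\psi(y_s)-\psi(x))\le\tfrac12\|g(x)\|^2.$$
With $c'=\underline\gamma(1-L/2)$ we also have
$$\psi(y_s)\ge f(y_q)+c'\sum_{t=s}^{q-1}\|g(y_t)\|^2-\tfrac12\|g(y_s)\|^2.$$
Therefore
$$\Big(\sum_{s<q}\gamma_s\Big)(f(y_q)-\psi(x))\le\Big(\tfrac12+\sum_{t\ge0}\big(\tfrac12-c'\underline\gamma(t+1)\big)_+\Big)\|g(x)\|^2.$$
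We can thus fix $q$ so that $f(y_q)\le\psi(x)+\frac{c_0}4\|g(x)\|^2$ for every such orbit.

Let $f_q(x)$ be the supremum of $f(y_q)$ over these orbits, and define
$$v=(1-\tfrac{c_0}2)f_q+\tfrac{c_0}2f,\qquad \Lambda y=\widehat{T_1^qy}.$$
Then $f\circ T_1^q\le v\le f$ and $\|T_1^qx-x\|\le q\|g(x)\|$, which gives (i). Together with convexity and $\|g(x)\|\le\|g(y)\|+2\|x-y\|$, this also gives (ii). Since $f_q(T_\gamma x)\le f_{q+1}(x)\le f_q(x)$, we have (iii). Finally, $v\le\psi+\frac{c_0}2\|g\|^2$ and $\psi(T_1^qy)\le v(y)$. So (iv) follows from (2.1) with $T_1^qy$ in place of $y$. $\square$

## 3. Main result

We recall the method of [1]. Its parameters satisfy
$$\begin{cases}0<\lambda_k\le\bar\lambda,\quad \sqrt{1-2\lambda_k\beta+\lambda_k^2L_F^2}\le1-\sigma,\quad \sigma\in(0,1),\\ \zeta_k\in(0,1),\quad \zeta_k\to0,\quad \sum_k\zeta_k=\infty,\\ 0\le\tau_k\le\zeta_k^2,\quad\mu_k>0,\quad \gamma_{k,i}\in[\underline\gamma,\bar\gamma]\subset(0,2/L).\end{cases}\tag{3.1}$$

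**Algorithm 3.1.** Start from $x^0,x^1\in\mathbb H$ and repeat the following for $k\ge1$.

*Step 1.* Put $w^k=x^k+\alpha_k(x^k-x^{k-1})$, where $\alpha_k=\min\{\mu_k,\tau_k/\|x^k-x^{k-1}\|\}$. If $x^k=x^{k-1}$, put $w^k=x^k$.

*Step 2.* Among the points $(1-\gamma_{k,i})w^k+\gamma_{k,i}S_i(w^k)$, let $t^k$ be any one farthest from $w^k$.

*Step 3.* Put $x^{k+1}=t^k-\zeta_k\lambda_kF(t^k)$.

**Condition 3.2.** $F$ is $\beta$-strongly monotone and $L_F$-Lipschitz.

**Condition 3.3.** The $S_i$ are as in Problem 2, $\Omega\ne\emptyset$, and the functions are normalized so that $\min f_i=0$.

When $F=0$ and $\tau_k=0$, the algorithm generates a greedy sequence with $\theta=\underline\gamma/\bar\gamma$.

**Theorem 3.4.** *Let $n=2$ and assume Condition 3.3. There are $C>0$ and $\nu\in(0,1]$, depending only on $L,\underline\gamma,\bar\gamma,\theta$, such that every greedy sequence has the following properties, with $R=\operatorname{dist}(x_0,\Omega)$.*

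(a) $\displaystyle\sum_{j\ge0}\big(f_1(x_j)+f_2(x_j)\big)\le CR^2$.

(b) $r_N\le CR\,(N+1)^{-\nu}$ *for every $N\ge0$.*

(c) *If $f_1,f_2$ are even, then $\{x_j\}$ converges strongly to a point of $\Omega$.*

**Theorem 3.5.** *Let $n=2$ and assume (3.1) and Conditions 3.2 and 3.3. Let $x^*$ solve Problem 1, and put*
$$R=\max\Big\{\|x^1-x^*\|,\frac{1+\bar\lambda\|F(x^*)\|}{\sigma}\Big\},\qquad \bar\zeta_k=\max\Big\{\frac1k,\ \sup_{j\ge k/2}\zeta_j\Big\}.$$
*There are $C,\nu'>0$, depending only on $L,\underline\gamma,\bar\gamma$, such that Algorithm 3.1 satisfies*
$$\|x^{k+1}-x^k\|+\max_i\|x^k-S_i(x^k)\|\le CR\,\bar\zeta_k^{\,\nu'}\qquad(k\ge3).$$

### Notation for the proof of Theorem 3.4

After rescaling the $f_i$ and enlarging $L$ if necessary, we may assume $\bar\gamma=1$ and $1\le L<2$. We shall choose a small $\varepsilon$, a large $K$ and a large $P$, in this order, and write $p=1/P$. The constants $c,C$ and those in $\lesssim$ depend only on $L,\underline\gamma,\theta$, and never on $P$.

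Take $v_i,\Lambda_i$ from Lemma 2.3 and put $u_i(j)=v_i(x_j)$. For all indices $s,j$ and all $t\ge j$,
$$u_i(s)-u_i(j)\lesssim r_s(\|x_s-x_j\|+r_s),\tag{3.2}$$
$$\|x_t-x_j\|\le(t-j)r_j,\qquad r_{j+1}\le3r_j.\tag{3.3}$$
The first part of (3.3) holds because every step mapping is nonexpansive and moves $x_j$ by at most $r_j$.

Replacing $\Lambda y$ by $z$ in Lemma 2.3(iv) costs at most $r_j\|z-\Lambda y\|$. Thus, for $i=i_j$ and all $y,z$,
$$\tfrac12\|x_{j+1}-z\|^2+cr_j^2\le\tfrac12\|x_j-z\|^2+\gamma_j(v_i(y)-u_i(j))+C\|z-\Lambda_iy\|^2.\tag{3.4}$$

Call $j$ an *$i$-step* if $i_j=i$. The letters $l$ and $k$ denote 1-steps and 2-steps, respectively. A prime indicates that the roles of 1 and 2 have been exchanged. Define
$$V_j=u_1(j)+pu_2(j)+\varepsilon r_j^2 .$$
For small $\varepsilon$ and $p$, Lemma 2.3(iii), (3.2) and (3.3) give a constant $c_1>0$ with
$$V_{l+1}\le V_l-c_1r_l^2\quad\text{at every 1-step }l.\tag{3.5}$$

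Define heights by $D_0=0$, $D_{l+1}=D_l-\gamma_l$ and $D_{k+1}=D_k+P\gamma_k$. For $j\le l$ write
$$j\preceq l\quad\Longleftrightarrow\quad D_{l+1}<D_s\ \text{ for all } s\in[j,l].$$
In that case $[j,l]$ contains at least $P\underline\gamma$ times as many 1-steps as 2-steps. We assume $P\underline\gamma\ge2$.

Fix a *window* of steps $a,\dots,b-1$. Put $\ell_l=\#\{j\ge a:j\preceq l\}$, and call $l$ *free* if $a\preceq l$.

We match rises of $D$ with later falls, as in the rising sun lemma. For $a\le k<l$, let $\pi_{kl}$ be the length of the set of $y\in(D_k,D_{k+1})$ for which $l$ is the first index after $k$ with $D_{l+1}<y$. Then
$$\sum_l\pi_{kl}\le P\gamma_k,\qquad\sum_k\pi_{kl}\le\gamma_l.\tag{3.6}$$
The second relation is an equality if $l$ is not free. Indeed, almost every $y\in(D_{l+1},D_l)$ is then assigned to the last $k<l$ with $D_k<y$.

Call $(k,l)$ a *pair* if $\pi_{kl}>0$ and $l<b$. For a pair, $k+1\preceq l$, so $l-k\le\ell_l$. Let $m=m(k)$ be the first index after $k$ such that $[k,m]$ contains equally many steps of both types. Then $m$ is a 1-step, the map $k\mapsto m(k)$ is injective, and
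$$m\le l,\qquad m-k-1\lesssim p(l-k).\tag{3.7}$$
The last bound holds because $[k+1,m]$ contains $(m-k-1)/2$ 2-steps. Define
$$\phi_i(k)=u_i(k)-\min_{k\le j\le m}u_i(j),\qquad \Delta_{kl}=r_l+\max_{k\le j\le m}\|x_j-x_l\|,$$
$$A=\sum_l\ell_lr_l^2,\qquad \Phi_i=\sum_k\phi_i(k),\qquad X=\sum_{\text{pairs}}\pi_{kl}r_l\Delta_{kl},\qquad S=\sum_jr_j^2 .$$
All sums run over the window, and $\Phi_i$ includes only those $k$ that belong to a pair.

**Lemma 3.6.** *Suppose that*
$$\|x_j-x_l\|^2\le K(l-j)(V_j-V_l)\tag{3.8}$$
*whenever $a\le j\preceq l<b$, and that $V_j\ge V_*$ for $a<j\le b$. Put $\mathcal D=\sum_l(V_l-V_*)$. Then, with constants depending also on $K$,*
$$A\lesssim\mathcal D,\qquad X^2\lesssim\mathcal D\,(P\mathcal D+PS+\Phi_1+\Phi_2).$$

*Proof.* Fix a 1-step $j$, and list all $l<b$ with $j\preceq l$ as $j=l_1<l_2<\cdots$. Then $l_t+1\preceq l_{t+1}$. By (3.5) and (3.8),
$$c_1\sum_tr_{l_t}^2\le V_j-V_*.$$
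Sum over $j$. Each $l$ occurs at least $\ell_l/2$ times, so $A\lesssim\mathcal D$.

Next, $\|x_{k+1}-x_k\|\le r_k$. Applying (3.4) with $y=z=x_k$ to the subsequent steps gives
$$\max_{k\le j\le m}\|x_j-x_k\|^2\lesssim r_k^2+(m-k-1)\big(\phi_1(k)+\phi_2(k)+r_k^2\big).\tag{3.9}$$
For a pair we have $m\preceq l$. Hence (3.7)–(3.9) imply
$$\frac{\Delta_{kl}^2}{l-k}\lesssim r_l^2+r_k^2+p(\phi_1(k)+\phi_2(k))+(V_m-V_*).$$
By (3.6) and the injectivity of $m$,
$$\sum_{\text{pairs}}\pi_{kl}\frac{\Delta_{kl}^2}{l-k}\lesssim PS+\Phi_1+\Phi_2+P\mathcal D.$$
Also $\sum\pi_{kl}(l-k)r_l^2\le A$. The Cauchy–Schwarz inequality finishes the proof. $\square$

**Lemma 3.7.** *For suitable $\varepsilon,K$ and all sufficiently large $P$, inequality (3.8) holds whenever $j\preceq l$. The same is true with the roles of the functions exchanged.*

*Proof.* We prove both statements together, by induction on the length of the interval. Length zero is trivial. By symmetry it suffices to consider $a\preceq b$ with $a<b$.

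Suppose that $a\preceq t$ for some $t\in[a,b)$. Use the induction hypothesis on $[a,t]$ and $[t+1,b]$, and (3.5) at step $t$. If $K\ge1/c_1$, the three estimates combine by Cauchy–Schwarz to give (3.8).

We may therefore assume that the window $a,\dots,b-1$ has no free 1-step. In particular, $a$ is a 2-step. Put $e_j=V_j-V_b$. By induction $e_j\ge0$ for $a<j\le b$, so Lemma 3.6 applies with $V_*=V_b$.

Let $\Gamma=\sum_{a\le l\le b}\gamma_l$, and let $n_2$ be the number of 2-steps in the window. Then
$$\Gamma\le b-a\lesssim\Gamma,\qquad 1\le n_2\lesssim p\Gamma.$$
Since $D_{b+1}<D_k$, we have $\sum_{l\le b}\pi_{kl}=P\gamma_k$, while $\sum_k\pi_{kb}\le1$. Thus every 2-step satisfies
$$\sum_{l<b}\pi_{kl}\ge P\underline\gamma/2.\tag{3.10}$$
Set
$$Z=\|x_b-x_a\|^2+S+r_b^2+\Gamma r_a^2+\mathcal D+\Phi_2,\qquad Z^*=Z+\Gamma e_a^+ .$$

*Step 1: a basic inequality.* Sum (3.4) over $a\le j\le b$ with $y=x_a$ and $z=\Lambda_1x_a$. Its last term vanishes at 1-steps, so
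$$\tfrac12\|x_{b+1}-z\|^2+c(S+r_b^2)\le Cn_2r_a^2+\sum_{l\le b}\gamma_l(u_1(a)-u_1(l))+\sum_k\gamma_k(u_2(a)-u_2(k)).$$
The last sum equals $p$ times
$$\sum_{l\le b}\gamma_l(u_2(a)-u_2(l))+\gamma_b(u_2(b)-u_2(a))+\sum_k\pi_{kb}(u_2(a)-u_2(k))+\sum_{\text{pairs}}\pi_{kl}(u_2(l)-u_2(k)).$$
By (3.2) and (3.3), the second and third terms are at most $C(r_b^2+\|x_b-x_a\|^2)$ and $C\Gamma r_a^2$. For a pair, (3.2) gives
$$u_2(l)-u_2(k)\le Cr_l\Delta_{kl}-\phi_2(k).$$
By (3.10), the fourth term is therefore at most $CX-P\underline\gamma\Phi_2/2$. The remaining terms satisfy
$$\sum_{l\le b}\gamma_l\big(u_1(a)+pu_2(a)-u_1(l)-pu_2(l)\big)\le\Gamma e_a-\underline\gamma\mathcal D-\varepsilon\Gamma r_a^2+\varepsilon(S+r_b^2).$$
Fix $\varepsilon\le c/2$, and note that $\|x_b-x_a\|^2\lesssim\|x_{b+1}-z\|^2+r_b^2+r_a^2$. We obtain
$$c_2Z\le\Gamma e_a+Cp(X+Z),\tag{3.11}$$
where $c_2>0$ does not depend on $K$ or $P$. Now fix $K=\max\{1/c_1,4/c_2\}$.

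It remains to bound $X$, and hence $\Phi_1$. For this we use the induction hypothesis with the roles exchanged.

*Step 2: two estimates from the exchanged roles.* Fix a 2-step $s$. As in Lemma 3.6, telescope over the 2-steps $k<m(s)$ with $s\preceq'k$. This gives
$$c_1\sum_{k<m(s),\ s\preceq'k}r_k^2\le V'_s-\min_{s\le j\le m(s)}V'_j\le\phi_2(s)+p\phi_1(s)+r_s^2 .$$
For fixed $k$, at most a third of the $\ell'_k$ indices $s\ge a$ with $s\preceq'k$ are 1-steps. Since $m$ is injective, at least a third of these indices are 2-steps with $m(s)>k$. Summing over $s$, we get
$$A'=\sum_k\ell'_kr_k^2\lesssim Z+p\Phi_1.\tag{3.12}$$

Next we choose for each $k$ an index $s(k)\preceq'k$. If $a\preceq'k$, take $s(k)=a$. Otherwise $\sum_l\pi'_{lk}=\gamma_k$. In this case take $s(k)=l+1$, where $l$ minimizes $e_l+r_l^2$ among the 1-steps with $\pi'_{lk}>0$. We have $e_{l+1}\le e_l$, $r_{l+1}\le3r_l$ and $\sum_k\pi'_{lk}\le P$. Consequently
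$$\sum_k\big(e^+_{s(k)}+r_{s(k)}^2\big)\lesssim P(\mathcal D+S)+n_2(e_a^++r_a^2)\lesssim PZ^*.\tag{3.13}$$

*Step 3: a bound for $\phi_1$.* We claim that every pair satisfies, with $s=s(k)$,
$$\phi_1(k)\lesssim\phi_2(k)+\sqrt P\,\big(\ell'_kr_k^2+e_s^++r_s^2+r_l\Delta_{kl}+(l-k)r_l^2\big).\tag{3.14}$$
Put $d=k-s$, so that $d+1\le\ell'_k$.

**Case 1:** $m-k\le d+1$. By (3.2) and (3.9),
$$\phi_1(k)\lesssim r_k\sqrt{\ell'_k\big(\phi_1(k)+\phi_2(k)+r_k^2\big)}.$$
Young's inequality gives $\phi_1(k)\lesssim\phi_2(k)+\ell'_kr_k^2$.

**Case 2:** $m-k>d+1$. Then $Pd\lesssim l-k$ by (3.7). Put
$$\delta=\|x_s-x_k\|,\qquad Y=e_s^++r_s^2+r_l(\Delta_{kl}+\delta),\qquad d_i=u_i(s)-u_i(l).$$
By (3.2), $d_i\ge-CY$ for both $i$. Since $e_l\ge0$, we also have $d_1+pd_2\le e_s^++r_l^2\le Y$. Hence $d_1\lesssim Y$ and $d_2\lesssim PY$. Using $u_i(l)-u_i(k)\lesssim Y$, we obtain $V'_s-V'_k\lesssim PY$.

The induction hypothesis for $s\preceq'k$ now gives
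$$\delta^2\lesssim PdY\lesssim(l-k)Y.$$
Substituting this into the definition of $Y$ and applying Young's inequality yields
$$Y\lesssim e_s^++r_s^2+r_l\Delta_{kl}+(l-k)r_l^2.$$
Finally,
$$\phi_1(k)=\big(u_1(k)-u_1(s)\big)+d_1+\Big(u_1(l)-\min_{[k,m]}u_1\Big)\lesssim r_k\delta+r_k^2+Y\lesssim\sqrt P(\ell'_kr_k^2+Y).$$
This proves (3.14).

*Step 4: conclusion.* Average (3.14) over $l<b$ with weights proportional to $\pi_{kl}$, and sum over $k$. By (3.10), (3.12) and (3.13),
$$\Phi_1\lesssim Z+\sqrt P\,(Z+p\Phi_1+PZ^*+pX+pA).$$
For large $P$ this gives $\Phi_1\lesssim P^{3/2}Z^*+X$. Lemma 3.6 then gives $X^2\lesssim Z^*(P^{3/2}Z^*+X)$, so $X\lesssim P^{3/4}Z^*$. Inequality (3.11) becomes
$$c_2Z\le\Gamma e_a+CP^{-1/4}(Z+\Gamma e_a^+).$$
For large $P$ we get $\frac{c_2}2Z\le\Gamma(e_a+e_a^+)$. Therefore $e_a\ge0$ and $\|x_b-x_a\|^2\le K(b-a)e_a$. $\square$

*Proof of Theorem 3.4.* Consider a window $a,\dots,b-1$. We may subtract from each $v_i$ any constant that leaves $u_i\ge0$ on $[a,b]$, since (3.2)–(3.8) involve only differences. Put
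$$E_j=u_1(j)+u_2(j)+r_j^2,\qquad Q=\sum_{j=a}^{b-1}\big(u_{i_j}(j)+r_j^2\big),\qquad U=\sum_{j=a}^{b-1}u_{3-i_j}(j).$$
Thus $Q+U=\sum_{j=a}^{b-1}E_j$. In Lemma 3.6 take $V_*=0$. Then $\mathcal D\le Q+pU$ and $\Phi_1+\Phi_2\le Q+U$, so
$$A\lesssim Q+pU,\qquad X\lesssim\sqrt P\,Q+\sqrt p\,U .$$
For a pair, $u_2(l)\le u_2(k)+Cr_l\Delta_{kl}$. By (3.6), the 1-steps that are not free contribute at most $C(PQ+X)$ to $U$. The same argument applies with the roles exchanged. If $U_0$ denotes the contribution of the free steps of both types, then
$$U\le C(PQ+\sqrt p\,U)+U_0.\tag{3.15}$$

(a) Take $a=0$ and subtract no constants. Let $y=z$ be the point of $\Omega$ nearest to $x_0$. Then (3.4) gives $Q\lesssim R^2$ and $\|x_j-z\|\le R$.

A free 1-step has $\ell_l=l+1$. If $16\ell_l>b$, convexity gives
$$u_2(l)\le r_lR\le16\ell_lr_l^2+R^2/b.$$
Otherwise (3.2) and (3.3) give
$$u_2(l)\le\frac1{8\ell_l}\sum_{8\ell_l\le t<16\ell_l}E_t+C\ell_lr_l^2 .$$
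Sum these bounds and their analogues for free 2-steps. A given $E_t$ occurs at most $t/8$ times, each time with coefficient at most $2/t$. Hence
$$U_0\le\tfrac14(Q+U)+C(Q+pU)+R^2.$$
Fix $P$ so large that the terms in $U$ can be absorbed in (3.15). From now on constants may depend on this $P$. Letting $b\to\infty$, we get $\sum_jE_j\lesssim R^2$. By Lemma 2.3(ii), $f_i(x_j)\lesssim E_j$, which proves (a).

(b) We compare with earlier iterates, a device used by Shamir and Zhang [13]. In any window, (3.4) with $y=z=x_a$ gives $Q\lesssim(b-a)E_a$. By Lemma 3.7, a free 1-step satisfies $pu_2(l)\le V_l\le V_a\le E_a$. Free 2-steps are treated in the same way. So (3.15) gives
$$\sum_{j=a}^{b-1}E_j\le C_1(b-a)E_a,\qquad\text{with } C_1\ge1.\tag{3.16}$$
Put $b=N+1$ and define
$$\Theta_j=r_j^2+\sum_i\Big(u_i(j)-\min_{[j,b]}u_i\Big),\qquad W_a=\sum_{j=a}^N\Theta_j .$$
Apply (3.16) after subtracting $\min_{[a,b]}u_i$ from $u_i$. This gives $W_a\le C_1(b-a)\Theta_a$, and hence
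$$W_{a+1}\le\Big(1-\frac1{C_1(b-a)}\Big)W_a .$$
The proof of (a) gives $W_0\lesssim R^2$. Multiplying these inequalities, we obtain $r_N^2\le W_N\lesssim R^2(N+1)^{-1/C_1}$.

(c) We combine Bruck's use of evenness [6] with Jones's choice of a good later time [10]. Since $0\in\Omega$, the norms $\|x_j\|$ are nonincreasing. Take $E_j$ as in (a). For $s<t$, summing (3.4) with $y=z=-x_t$ gives
$$4\|x_t\|^2\le\|x_s+x_t\|^2+CtE_t.$$
By the parallelogram law,
$$\|x_s-x_t\|^2\le2(\|x_s\|^2-\|x_t\|^2)+CtE_t .$$
Since $\sum E_t<\infty$, we have $\liminf tE_t=0$. Comparing two late iterates with the same suitable $x_t$ shows that the sequence is Cauchy. By (a), its limit lies in $\Omega$. $\square$

*Proof of Theorem 3.5.* The mapping $Id-\lambda_kF$ is $(1-\sigma)$-Lipschitz, and $\|t^k-x^*\|\le\|x^k-x^*\|+\tau_k$. As in [1],
$$\|x^{k+1}-x^*\|\le(1-\sigma\zeta_k)\|x^k-x^*\|+\zeta_k(1+\bar\lambda\|F(x^*)\|).$$
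Hence $\|x^k-x^*\|\le R$, $\|w^k-x^*\|\le2R$ and $\lambda_k\|F(t^k)\|\le5R$.

Fix $k\ge3$, and put $M=\lfloor\bar\zeta_k^{-1/3}\rfloor\le k/2$ and $\eta=6R\bar\zeta_k$. Then $\|w^{j+1}-t^j\|\le\eta$ for $j\ge k-M$.

Starting from $y_0=w^{k-M}$, apply the same relaxed mappings that the algorithm selects, but omit Steps 1 and 3. By nonexpansiveness, the resulting points satisfy $\|y_j-w^{k-M+j}\|\le M\eta$ for $j\le M$. Write $\rho=\max_i\|\nabla f_i\|$ and $\theta=\underline\gamma/\bar\gamma$. The selected gradient at $y_j$ has norm at least $\theta\rho(y_j)-2LM\eta$.

If $\rho(y_j)\ge4LM\eta/\theta$ for all $j<M$, then $y_0,\dots,y_M$ begins a greedy sequence with tolerance $\theta/2$. Theorem 3.4(b) gives $\rho(y_M)\lesssim RM^{-\nu}$.

Otherwise $\rho(y_j)\lesssim M\eta$ for some $j<M$. The first part of (3.3) does not use greediness, so it gives $\rho(y_M)\lesssim M^2\eta$.

In both cases $\rho(w^k)\lesssim R\bar\zeta_k^{\,\nu/3}$. The theorem follows from $\|w^k-x^k\|\le\zeta_k$ and $\|x^{k+1}-w^k\|\le\bar\gamma\rho(w^k)+5R\zeta_k$. $\square$

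## 4. Examples

Both examples use the exact farthest rule, with one constant relaxation parameter for all mappings. They extend to $n>3$ by adding zero functions.

**Example 4.1 (the objective gap).** Put $G_N=\min_{j<N}\max_if_i(x_j)$. For $n=2$, Theorem 3.4 gives $G_N\lesssim R^2/N$. This order is attained by $f_1=f_2=x^2/(4N)$ on $\mathbb R$, with $x_0=1$ and $\gamma\le1$.

For any $n$, (3.4) gives $\sum r_j^2\lesssim R^2$, and convexity gives $f_i(x_j)\le Rr_j$. So $G_N\lesssim R^2/\sqrt N$. This is sharp for $n=3$. In $\mathbb R^3$ take $\sin\omega=1/(2\sqrt N)$ and
$$f_{1,2}(\xi)=\tfrac12(\xi_1\sin\omega\pm\xi_2\cos\omega)^2,\qquad f_3(\xi)=\frac{\xi_3^2}{10\sqrt N}.$$
Start at $(1,0,1)$, with any $\gamma\in(0,1]$.

While only $f_1,f_2$ are selected, the squared step lengths sum to at most 1. Each step changes $\xi_1$ by $\sin\omega$ times its length. Thus $\xi_1\ge1/2$ during the first $N$ steps, and
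$$\max_{i=1,2}\|\nabla f_i\|\ge\frac1{4\sqrt N}>\frac1{5\sqrt N}=\|\nabla f_3\|.$$
Hence $f_3$ is not selected during these steps. So $G_N\ge1/(10\sqrt N)$, while $R^2=2$.

**Example 4.2 (strong convergence and the last iterate).** *There are self-adjoint operators $0\le B_i\le Id$, $i=1,2,3$, on a separable Hilbert space with the following properties. Take $f_i(z)=\langle B_iz,z\rangle$, $L=2$ and $\gamma=1/2$, and resolve ties suitably.*

(i) *Some greedy sequence with $\theta=1$ does not converge strongly.*

(ii) *There is $c>0$ such that, for arbitrarily large $N$, some greedy sequence with $\theta=1$ starts at a unit vector and has $r_N\ge c$.*

We first build a divergent product of two positive contractions. The idea of following a chain of quarter circles comes from Paszkiewicz's construction; see [11]. We then make the farthest rule follow this product. Constants in $\lesssim$ are now absolute.

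*Two positive operators.* Let $n_0$ be large, and let $\{e_j\}_{j\ge j_0}$, $j_0=n_0^3$, be an orthonormal basis of a space $\mathbb X$. In this construction write $n=n(j)=\lfloor j^{1/3}\rfloor$. Put $y_j=e_j$ if $j$ is a cube, and otherwise
$$y_j=\cos\omega_j\,e_{n^3}+\sin\omega_j\,e_{(n+1)^3}+n^{-2}e_j,\qquad\omega_j=\frac\pi2\,\frac{j-n^3}{(n+1)^3-n^3}.$$
The biorthogonal vectors are $y_j^*=n^2e_j$ if $j$ is not a cube, and otherwise
$$y_j^*=e_j-\sum_{i\text{ not a cube}}\langle y_i,e_j\rangle y_i^*.$$
We have $\|y_j^*\|\lesssim n^3$ and $\|y_j-y_{j-1}\|\lesssim n^{-2}$. Every finitely supported $x$ equals the finite sum $\sum_i\langle x,y_i\rangle y_i^*$.

Let $\xi_j=2^{-j^2}$ and $\eta_j=2^{j^2-2(n-2)^6}$. Then $\xi_j\le\eta_j$, and both have the form $2^{-(1+o(1))n^6}$. Put $(a_j,b_j)=(\xi_j,\eta_j)$ for odd $n$, and $(a_j,b_j)=(\eta_j,\xi_j)$ for even $n$. Define
$$A_1=\sum_ja_j\langle\cdot,y_j^*\rangle y_j^*,\qquad A_2=\sum_jb_j\langle\cdot,y_j^*\rangle y_j^* .$$
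By Cauchy–Schwarz, for $h,i\in\{1,2\}$,
$$\|A_hx\|^2\le\Big(\sum_j\eta_j^2\|y_j^*\|^2/\xi_j\Big)\langle A_ix,x\rangle.$$
For large $n_0$, the operator $G=(A_1^2+A_2^2)^{1/2}$ therefore satisfies
$$G^2\le10^{-5}A_i,\qquad\text{and hence}\qquad\|A_i\|,\|G\|\le10^{-5}.\tag{4.1}$$

Fix $j>j_0$. For every $i\ne j$ with $n(i)\le n+1$ we have
$$\max\{a_i/a_j,\ b_i/b_j\}\ge4^n.\tag{4.2}$$
For $i<j$, this follows from $a_i,b_i\ge\xi_i\ge2^{2j-1}\xi_j$. For $i>j$ with $n(i)=n$, use $\eta_i\ge2^{2j}\eta_j$. For $n(i)=n+1$, use $\eta_i\ge2^{-(n-1)^6}\ge4^n\xi_j$.

With the integers $s=4^{-n}/a_j$ and $t=4^{-n}/b_j$, put
$$U=(Id-A_1)^s,\quad V=(Id-A_2)^t,\quad \Pi=UV^2U,\quad M_j=\Pi^{2^n}.$$
Let $d(x)=\langle(Id-\Pi)x,x\rangle=\|x\|^2-\|VUx\|^2$. By the spectral theorem, each of
$$\|x-Ux\|^2,\quad\|Ux-VUx\|^2,\quad s\langle A_1Ux,Ux\rangle,\quad t\langle A_2VUx,VUx\rangle$$
is at most $d(x)$. For $i$ as in (4.2), one of $sa_i,tb_i$ is at least 1, so $|\langle x,y_i^*\rangle|\lesssim n^3\sqrt{d(x)}$. Since $M_j$ is self-adjoint and $d(M_jx)\le2^{-n}\|x\|^2$, it follows that
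$$\|M_jy_i^*\|\lesssim n^32^{-n/2}.$$
On the other hand,
$$d(y_j)\le2sa_j+\big(\sqrt{2tb_j}+\sqrt{sa_j}\big)^2\lesssim4^{-n},\qquad\|y_j-M_jy_j\|^2\le2^nd(y_j)\lesssim2^{-n}.$$

Let $\tilde y_j=y_j/\|y_j\|$ and $c_j=\langle\tilde y_{j-1},\tilde y_j\rangle$, so that $1-c_j\lesssim n^{-4}$. The vector $\tilde y_{j-1}-c_j\tilde y_j$ is orthogonal to $y_j$ and to every $y_i$ with $n(i)\ge n+2$. It is therefore a combination, with bounded coefficients, of the $O(n^3)$ vectors $y_i^*$ covered by (4.2). Hence $\|M_j\tilde y_{j-1}-\tilde y_j\|\lesssim n^{-4}$.

These errors sum to $O(1/n_0)$, and each $M_j$ is a contraction. For large $n_0$ we obtain
$$\|M_j\cdots M_{j_0+1}e_{j_0}-\tilde y_j\|\le\tfrac14\qquad(j>j_0).\tag{4.3}$$
Letting $j$ run through the cubes, we see that this product of the operators $Id-A_1$ and $Id-A_2$ has no strong limit at $e_{j_0}$.

Taking adjoints in (4.3), the vector $x=M_{j_0+1}\cdots M_j\tilde y_j$ satisfies $\langle x,e_{j_0}\rangle\ge3/4$. Since $e_{j_0}$ is a fixed finite combination of the $y_i^*$,
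$$\|A_1x\|\ge\langle A_1x,x\rangle\ge c>0,\tag{4.4}$$
with $c$ independent of $j$.

*Making the product greedy.* On $\mathbb H=\mathbb X\oplus\mathbb X^2$ define
$$R_1x=(100Gx,A_2x),\qquad R_2x=(100Gx,A_1x),$$
$$B_i(x,y)=(A_ix+R_i^*y,\ R_ix+y/2)\quad(i=1,2),\qquad B_3(x,y)=(0,y).$$
By (4.1), $2R_i^*R_i\le A_i$, so $B_i\ge0$. Also $\|B_i\|\le1$.

At $(x,0)$ the first two steps have equal length and the third is zero. We may therefore select either $i\in\{1,2\}$, and reach $z=((Id-A_i)x,-R_ix)$. There $\|B_3z\|\ge100\|Gx\|$. For $h\in\{1,2\}$,
$$B_hz=\big(A_hx-A_hA_ix-R_h^*R_ix,\ \ R_hx-\tfrac12R_ix-R_hA_ix\big),$$
which has norm at most $56\|Gx\|$ by (4.1). So the third step is the longest, and it leads to $((Id-A_i)x,0)$.

Every product of $Id-A_1$ and $Id-A_2$ is thus realized by a greedy sequence. Now (4.3) proves (i), and (4.4) proves (ii). $\square$

This example also shows that Theorem 3.5 fails for $n=3$. Take $F=Id$, $\lambda_k=1$, $\tau_k=0$ and $\zeta_k=1/((k+2)\log(k+2))$. By homogeneity, Algorithm 3.1 can generate the sequences in (ii) multiplied by $\prod_{j<k}(1-\zeta_j)\gtrsim1/\log k$. Their residuals therefore admit no common bound $C\bar\zeta_k^{\,\nu'}$.

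**Image recovery.** Suppose an image is to be recovered from consistent linear observations $\mathbb B_ix=y_i$, by Algorithm 3.1 with $F=0$, no inertia and relaxations as in (3.1). The least-squares functions are even about any solution. With two observations, Theorem 3.4 gives strong convergence and
$$\sum_j\sum_i\|\mathbb B_ix_j-y_i\|^2\le CR^2,$$
however ill-posed the equations are. With three observations, each conclusion can fail.

We have not determined the best exponent $\nu$ in Theorem 3.4(b). The positive results also do not cover general forward–backward mappings, since these need not be gradient mappings.
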